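# Without e-BH: Post-Hoc Reliability of Conformal Selection from One Weighted Draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-hoc conformal selection (PH-CS), introduced by Zhu and Simeone, lets a user choose a set of test inputs after seeing the data, and reports an estimate of its false discovery proportion (FDP). Its main theorem bounds the expected ratio of the FDP to this estimate by one. The existing proof combines oracle e-variables with the self-consistency of the e-Benjamini-Hochberg (e-BH) procedure. We prove the theorem by bounding one probability in two ways: the probability that a random test point wins a score-weighted draw against the calibration sample. The proof uses no auxiliary result and covers all candidate sets at once. We also show that the statement needs one qualification. If PH-CS may return a candidate whose estimate has been capped at one, the bound fails for all calibration and test sizes. Continuing the draw without replacement gives the optimal constant in that case, which lies strictly between one and two.

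**Index Terms.** Conformal selection, false discovery proportion, post-hoc inference, e-variables, exchangeability

## I. Introduction

### A. Motivation

*Conformal selection* (CS) [1] uses labeled calibration data to shortlist test inputs whose unseen outcomes should exceed given thresholds. Its error level is set in advance. A laboratory screening compounds, however, may wish to look at the evidence before deciding how many candidates to pursue.

For such users, Zhu and Simeone [2] proposed *post-hoc CS* (PH-CS). It attaches an estimate of the *false discovery proportion* (FDP) to each set on a nested path, and returns the set of highest utility. Their main result [2, Theorem 2] asserts that the estimate remains reliable after this choice. Its proof goes through the e-Benjamini-Hochberg (e-BH) procedure, first at a fixed level and then at a random one.

This paper gives a direct proof. Up to a constant factor, the ratio of the FDP to its estimate is a lower bound on the conditional probability of a single event. This event does not involve the selected set, so the manner of selection is irrelevant.

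### B. Related Work

*1) Conformal selection and e-variables:* Reference [1] introduced monotone scores and the comparison, for a false discovery, between the true score and the score at the threshold. We use this comparison. The score-ratio e-variable appears in [3], [4], and its validity rests on the same symmetry as our proof. The works [5], [6] developed e-variables for selection problems. The reading of an e-value as a rescaled rejection probability of a randomized test is discussed in [7].

*2) E-BH and post-hoc inference:* The shortest proof of e-BH validity known to us is the self-consistency argument of [8, Proposition 2], reproduced in [9, Theorem 3]. The expected-ratio criterion is studied in [10], [11]. Its FDP version for general collections of e-variables appears in [12, Sec. 8.3] and [13, Proposition 3]. The latter allows levels above one, as we do.

*3) Random orderings:* Weighted sampling without replacement is the classical size-biased permutation; see [14]. The count used in Appendix C follows a special case of the Pólya urn law for conformal ranks [15]. We derive the few facts about these objects that we need.

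### C. Main Contributions

- **A proof by one weighted draw:** We prove the guarantee
$$
\mathbb E\left[\frac{\mathrm{FDP}}{\alpha^{\text{PH-CS}}}\right]\le 1 \tag{1}
$$
under the assumptions of [2], for every utility and over the whole range of levels on which [2] defines utilities (Theorem 1). Ties, zero scores and data-dependent thresholds are allowed.

- **Asymptotic reliability from a first moment:** The same argument yields [2, Proposition 1] without its second-moment assumption (Proposition 1).

- **The exact cost of capping:** If candidates with a capped estimate may be returned, (1) is false. We determine the smallest constant that can replace its right-hand side (Theorem 2).

Sec. II sets up the problem, and Sec. III recalls the existing argument. Sec. IV introduces the draw and states the guarantee, Sec. V treats capped estimates, and Sec. VI concludes. The appendices contain the proofs. The proof of the main theorem needs only Sec. II, Sec. IV-A and Appendix A.

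## II. Problem Formulation

### A. Data and Scores

Let $n,m\ge1$. The pairs $(X_i,Y_i)$ with $i\le n$ form the calibration sample. The pairs $(X_{n+j},Y_{n+j})$ with $j\le m$ form the test batch, whose responses are unobserved. Test input $j$ has a real threshold $c_j$, which may depend on the data. We write $\mathcal D$ for all $n+m$ pairs together with the thresholds.

A selected index $j$ is a *false discovery* if $Y_{n+j}\le c_j$. For $\mathcal R\subseteq\{1,\dots,m\}$, let
$$
\mathrm{FDP}(\mathcal R)=\frac{|\{j\in\mathcal R:Y_{n+j}\le c_j\}|}{\max\{1,|\mathcal R|\}}. \tag{2}
$$

Fix a measurable score function $S(x,y)$ with values in $[0,\infty)$. The assumptions of [2, Theorem 2] are:

*(i)* the $n+m$ pairs are exchangeable;

*(ii)* $S(x,y)$ is non-increasing in $y$.

Write $S_i=S(X_i,Y_i)$ for $1\le i\le n+m$, and put $\hat S_{n+j}=S(X_{n+j},c_j)$ and $A=\sum_{i=1}^nS_i$. We use the conventions $0/0=0$, $x/\infty=0$, and $x/0=\infty$ for $x>0$.

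### B. Candidate Sets and Levels

PH-CS computes the statistics
$$
E_j=\frac{(n+1)\hat S_{n+j}}{A+\hat S_{n+j}},\qquad j=1,\dots,m, \tag{3}
$$
and sorts them as $E_{(1)}\ge\dots\ge E_{(m)}$. For $k=1,\dots,m$, the $k$th candidate and its level are
$$
\mathcal R_k=\{j:E_j\ge E_{(k)}\},\qquad a_k=\frac{m}{kE_{(k)}}. \tag{4}
$$
The empty candidate $\mathcal R_0=\varnothing$ has level $a_0=0$.

### C. Utility-Based Selection

PH-CS chooses an index $K$ maximizing a utility $U(r,\alpha)$, where $r$ is the possibly weighted size of $\mathcal R_k$ and $\alpha=\min\{1,a_k\}$. It returns
$$
\mathcal R^{\text{PH-CS}}=\mathcal R_K,\qquad \alpha^{\text{PH-CS}}=\min\{1,a_K\}. \tag{5}
$$

Call a candidate *capped* if $a_k>1$. In [2], utilities are defined for $\alpha\in(0,1)$, and the proof treats levels in that interval. The empty candidate is added by convention. With this domain, a capped candidate has no utility and cannot be returned. The algorithm in [2] nevertheless lists all candidates, so one can also read it as extending $U$ to $\alpha=1$. Sec. IV proves the theorem under the first reading, and Sec. V shows that it is false under the second.

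## III. Preliminaries: The Existing Argument

This section serves only for comparison. The proof in [2, Appendix B] introduces the oracle e-variables $E_j^*=(n+1)S_{n+j}/(A+S_{n+j})$ and has four parts.

1. It computes $\mathbb E[E_j^*]=1$.
2. It shows that $E_j\le E_j^*$ when $Y_{n+j}\le c_j$.
3. It expands the FDP of e-BH at level $\alpha$ into indicators, and bounds them using self-consistency and $\mathbf 1\{E\ge t\}\le E/t$.
4. It substitutes a random level and identifies the PH-CS output with the e-BH output at that level.

The last part needs care, because a candidate need not be the e-BH set at its own level. If $m=2$ and $(E_1,E_2)=(3,2)$, then $\mathcal R_1=\{1\}$ and $a_1=2/3$, but e-BH at level $2/3$ selects both indices.

The shortest route we know from the literature avoids part 4 by applying the argument of [8] to arbitrary self-consistent sets. It retains parts 1 and 2 and the self-consistency bound. The one-line proof of [13, Proposition 3] does not remove these. It assumes a valid collection of e-variables and defines the level through the required inequality, so both must still be checked for (3)–(4).

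## IV. Post-Hoc Reliability from a Weighted Draw

### A. The Draw

Choose $J$ uniformly from $\{1,\dots,m\}$, independently of $\mathcal D$. Then draw one of the $n+1$ points $1,\dots,n,n+J$ with probability proportional to its true score $S_i$. If all of these scores vanish, draw nothing. Let $B$ be the event that the test point $n+J$ is drawn.

### B. Reliability Guarantee

**Theorem 1 (Post-hoc reliability, cf. [2, Theorem 2]).** *Under (i) and (ii), the largest ratio along the path,*
$$
W=\max_{0\le k\le m}\frac{\mathrm{FDP}(\mathcal R_k)}{a_k}, \tag{6}
$$
*satisfies $\mathbb E[W]\le1$. Hence $\mathbb E[\mathrm{FDP}(\mathcal R_K)/a_K]\le1$ for every random index $K$. In particular, for every utility and tie-breaking rule under which capped candidates are not returned,*
$$
\mathbb E\left[\frac{\mathrm{FDP}(\mathcal R^{\text{PH-CS}})}{\alpha^{\text{PH-CS}}}\right]\le1. \tag{7}
$$

*Proof:* See Appendix A.

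The proof consists of two observations. Symmetry gives $\mathbb P(B)\le1/(n+1)$, and the product rule gives $\mathbb P(B\mid\mathcal D)\ge W/(n+1)$. The first takes the place of part 1 in Sec. III, and the second takes the place of parts 2–4. No nominal level, testing procedure or self-consistency condition appears.

The link with the earlier proof is the identity
$$
\mathbb P(B\mid\mathcal D)=\frac1m\sum_{j=1}^m\frac{S_{n+j}}{A+S_{n+j}}, \tag{8}
$$
which shows that $(n+1)\mathbb P(B\mid\mathcal D)$ is the average oracle e-variable of [2]. Both proofs therefore pass through the same random variable. The simplification is that, once this variable is seen as a probability, both bounds can be read off the experiment.

The second observation also controls the realized FDP in large samples.

**Proposition 1 (Asymptotic reliability).** *Let the pairs be i.i.d. from a fixed distribution, let (ii) hold, and let $0<\mathbb E[S_1]<\infty$. For any choice of $K$ in (5), capped or not, and every $\varepsilon>0$,*
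$$
\lim_{n,m\to\infty}\mathbb P\big(\mathrm{FDP}(\mathcal R^{\text{PH-CS}})\le\alpha^{\text{PH-CS}}+\varepsilon\big)=1. \tag{9}
$$

*Proof:* See Appendix B.

## V. Post-Hoc Selection with Capped Estimates

*1) A counterexample:* Capping lowers the denominator in (7), and this can break the bound. Consider the utility
$$
U(r,\alpha)=(2-\alpha)\,\mathbf 1\{r\ge1\},\qquad r=|\mathcal R|,\quad \alpha\in[0,1]. \tag{10}
$$
It has the multiplicative form considered in [2], and it selects a nonempty candidate with the smallest reported level.

Take $n=m=1$, let $X_1,X_2$ be independent and uniform on $\{1,3\}$, and set $Y_1=Y_2=c_1=0$ and $S(x,y)=x$. Both assumptions hold. The test point is always selected and is always a false discovery. The statistic $E_1$ equals $1/2$, $1$ and $3/2$ with probabilities $1/4$, $1/2$ and $1/4$. Therefore
$$
\mathbb E\left[\frac{\mathrm{FDP}(\mathcal R^{\text{PH-CS}})}{\alpha^{\text{PH-CS}}}\right]=\mathbb E[\max\{1,E_1\}]=\frac98>1. \tag{11}
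$$

*2) The optimal guarantee:* Let $q=\lceil m/(n+1)\rceil$ and
$$
C_{n,m}=1+\frac{nq}{m}\binom mq\Big/\binom{n+m}{q}. \tag{12}
$$

**Theorem 2 (Sharp bound under capping).** *Under (i) and (ii), every random index $K$ satisfies*
$$
\mathbb E\left[\frac{\mathrm{FDP}(\mathcal R_K)}{\min\{1,a_K\}}\right]\le C_{n,m}. \tag{13}
$$
*For all $n,m\ge1$, we have $1<C_{n,m}<2$. No smaller constant is valid, even for i.i.d. data, fixed thresholds and the utility (10).*

*Proof:* See Appendix C.

For $m\le n+1$, the constant is $1+n/(n+m)$. At the sizes $n=1000$ and $m=100$ used in [2], it equals $21/11$. This is a worst case over scores and distributions, and does not describe the experiments reported there. By Theorem 1, reporting $a_K$ without the cap restores the constant one for every utility, with no change to the selected set.

## VI. Conclusion

The reliability of PH-CS follows from two bounds on the probability that a test point wins a weighted draw. The same argument weakens the moment condition in the asymptotic guarantee, and its continuation without replacement gives the exact cost of capping the estimate. A natural next question is whether a reweighted draw gives equally sharp results under covariate shift.

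## Appendix

### A. Proof of Theorem 1

**Step 1: Averaging over the data.** Given $J$, the $n+1$ competing scores are exchangeable by (i), so the $n+1$ points are equally likely to be drawn. At most one is drawn, and hence $\mathbb P(B)\le1/(n+1)$.

**Step 2: Conditioning on the data.** Fix $\mathcal D$ and $k\ge1$. Since $|\mathcal R_k|\ge k$, the index $J$ is a false discovery of $\mathcal R_k$ with probability at least $k\,\mathrm{FDP}(\mathcal R_k)/m$. For any such $J$, assumption (ii) gives $S_{n+J}\ge\hat S_{n+J}$. Raising a point's weight cannot lower its chance, so $n+J$ is then drawn with probability at least $\hat S_{n+J}/(A+\hat S_{n+J})\ge E_{(k)}/(n+1)$. Multiplying,
$$
\mathbb P(B\mid\mathcal D)\ \ge\ \frac{k\,\mathrm{FDP}(\mathcal R_k)}{m}\cdot\frac{E_{(k)}}{n+1}\ =\ \frac1{n+1}\cdot\frac{\mathrm{FDP}(\mathcal R_k)}{a_k}. \tag{14}
$$

The left-hand side does not depend on $k$, and the ratio for $k=0$ is zero. Thus $W\le(n+1)\mathbb P(B\mid\mathcal D)$, and Step 1 gives $\mathbb E[W]\le1$. The other claims follow because $\mathrm{FDP}(\mathcal R_K)/a_K\le W$, and $\alpha^{\text{PH-CS}}=a_K$ for an uncapped candidate. $\blacksquare$

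### B. Proof of Proposition 1

Since the FDP is at most one, every index $K$ satisfies
$$
\frac{\mathrm{FDP}(\mathcal R_K)}{\min\{1,a_K\}}=\max\left\{\mathrm{FDP}(\mathcal R_K),\frac{\mathrm{FDP}(\mathcal R_K)}{a_K}\right\}\le\max\{1,W\}. \tag{15}
$$
As $\alpha^{\text{PH-CS}}\le1$, the event in (9) therefore holds whenever $W\le1+\varepsilon$. On $\{A>0\}$, (14) and (8) give
$$
W\le\frac{m^{-1}\sum_{j=1}^mS_{n+j}}{A/(n+1)}. \tag{16}
$$
By the law of large numbers, the numerator and denominator both converge in probability to $\mathbb E[S_1]>0$. Hence $\mathbb P(A>0)\to1$ and $\mathbb P(W\le1+\varepsilon)\to1$. $\blacksquare$

### C. Proof of Theorem 2

Draw all $n+m$ points without replacement, each time with probability proportional to the scores of the remaining points. Once only zero scores remain, draw uniformly. Let $N$ be the number of test points drawn before the first calibration point, and put $Z=(n+1)N/m$.

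**Step 1: Upper bound.** Fix $\mathcal D$ and an index $j$ with $A+S_{n+j}>0$. Consider the first draw that falls in the group $\{1,\dots,n,n+j\}$. Given its time and all earlier draws, it picks a member of the group with probability proportional to its score. Thus $n+j$ precedes all calibration points with probability $S_{n+j}/(A+S_{n+j})$. If $A+S_{n+j}=0$, this fraction is zero and is still a lower bound on that probability.

Summing over $j$ and using (8) and (14) gives $W\le\mathbb E[Z\mid\mathcal D]$. Consequently,
$$
\max\{1,W\}\le\mathbb E\big[\max\{1,Z\}\mid\mathcal D\big]. \tag{17}
$$
By (15), the left-hand side of (13) is at most $\mathbb E[\max\{1,Z\}]$.

**Step 2: Evaluation of the constant.** The scores are exchangeable and the sampling rule treats all indices alike. The unconditional order of the draws is therefore uniform. It follows that
$$
\mathbb E[N]=\frac m{n+1},\qquad \mathbb P(N\ge q)=\binom mq\Big/\binom{n+m}q>0, \tag{18}
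$$
where positivity holds because $1\le q\le m$.

Given $N\ge q$, the remaining $m-q$ test points and the $n$ calibration points are again in uniform order. Hence
$$
\mathbb E[N\mid N\ge q]=q+\frac{m-q}{n+1},\qquad \mathbb E[Z-1\mid N\ge q]=\frac{nq}m. \tag{19}
$$
The events $\{Z\ge1\}$ and $\{N\ge q\}$ coincide, so
$$
\mathbb E[\max\{1,Z\}]=1+\frac{nq}m\,\mathbb P(N\ge q)=C_{n,m}>1. \tag{20}
$$
Since $\mathbb E[Z]=1$, we also have $C_{n,m}=2-\mathbb E[\min\{1,Z\}]<2$.

**Step 3: Sharpness.** Let the $X_i$ be i.i.d. uniform on $(0,1)$, set all responses and thresholds to zero, and take $S(x,y)=x^\gamma$ with $\gamma>0$. Every nonempty set has FDP one. Under the utility (10), the ratio in (13) thus equals
$$
\max\Big\{1,\ \max_{1\le k\le m}\frac{kE_{(k)}}m\Big\},\qquad\text{where}\quad E_j=\frac{n+1}{1+\sum_{i=1}^n(X_i/X_{n+j})^\gamma}. \tag{21}
$$

Let $\gamma\to\infty$. Almost surely, $E_j$ tends to $n+1$ if $X_{n+j}>\max_{i\le n}X_i$, and to zero otherwise. Let $N'$ count the indices of the first kind. The decreasing order of the $X_i$ is a uniform permutation, so $N'$ has the law of $N$.

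The ratio (21) is at most $n+1$ and converges almost surely to $\max\{1,(n+1)N'/m\}$. By bounded convergence and (20), its expectation tends to $C_{n,m}$. $\blacksquare$
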